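\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Coupling Proof of the Beam Allocation Theorem for Millimeter-Wave MIMO Tracking Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the ordering theorem of Zhang \emph{et al.} for millimeter-wave beam tracking. The theorem states that, when pilots are shared among orthogonal transmitting-receiving (Tx-Rx) beam pairs so as to maximize the average successful tracking probability (ASTP) of a power-based estimator, a more probable pair receives at least as many pilots as a less probable one. The original proof derives an integral formula for the success probability and then differentiates it. We instead write the two success events to be compared in terms of the same random variables, after which one event is contained in the other. No integral is evaluated and no derivative is taken. The argument covers every prior, pilot budget and signal-to-noise ratio, including unused beam pairs and tied probabilities. A small modification extends the theorem from Rayleigh fading to an arbitrary path gain distribution.
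\end{abstract}

\begin{IEEEkeywords}
Millimeter wave, beam tracking, beam allocation, coupling.
\end{IEEEkeywords}

\section{Introduction}
A millimeter-wave (mmWave) link relies on narrow beams, which must be realigned as the terminals move. Only a few pilots are available for each realignment, so it matters where they are spent. When the angle of arrival (AoA) and the angle of departure (AoD) are correlated in time, their previous values provide a prior that can guide this choice.

Several training designs use such a prior. In \cite{Seo}, the training beams are the actions of a partially observable Markov decision process. In \cite{Codebook} and \cite{Dynamic}, they are designed by minimizing upper bounds on the tracking error probability. Zhang \emph{et al.} \cite{Zhang} allow a Tx-Rx beam pair to be repeated, add up its received symbols, and select the pair whose sum has the largest power. Their main theorem \cite[Theorem 1]{Zhang} says that the optimal repetition numbers follow the order of the prior. This conclusion depends on the estimator: Park \emph{et al.} \cite[Corollary 1]{Park} average the symbols instead of adding them, and obtain the opposite order for two candidate beams.

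To our knowledge, the only existing proof of the theorem is that of \cite{Zhang}. It first integrates a non-central chi-squared density, which involves a Bessel function, over the fading distribution \cite[(9)--(11)]{Zhang}. It then relaxes a repetition number to a real variable, differentiates under the integral sign, and integrates by parts to determine the sign of the derivative. A chain of integral inequalities shows that a pair with more repetitions has a larger success probability, and an exchange of two repetition numbers finishes the argument \cite[Appendix A]{Zhang}.

We show that all the analysis preceding the exchange can be replaced by one inclusion of events. Our contributions are the following.

1) We prove the theorem directly from the signal model. The only distributional facts needed are that a sum of independent complex Gaussian variables is complex Gaussian, and that the power of a zero-mean one is exponential. The same lines cover unused beam pairs, for which the integrals of \cite{Zhang} are not defined.

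2) As a by-product, we show that the theorem holds for any distribution of the path gain.

The tools are classical. The exchange step is retained from \cite{Zhang}, and is the usual proof of the rearrangement inequality \cite[Ch.~X]{HLP}. Absorbing a Rayleigh gain into a Gaussian variance is standard in noncoherent detection \cite[Sec.~3.1]{Tse}, and is also done in \cite{Dynamic}. Comparing two experiments on one probability space is the coupling method \cite{Lindvall}. What we add is their use to remove the calculus from this theorem; no result of these works is assumed.

Section \ref{SM} sets up the model, and Section \ref{RF} states the theorem. Section \ref{GF} treats general fading, and Section \ref{CN} concludes. The proofs are in the appendices.

\textbf{Notations}: We write $(\cdot)^{\rm H}$ for the conjugate transpose, ${\bf 1}\{\cdot\}$ for an indicator, and $\mathbb E$ for expectation. ${\cal CN}(0,v)$ is the circularly symmetric complex Gaussian law of variance $v$. The squared modulus of such a variable is distributed as $vE$, where $E\sim{\rm Exp}(1)$ is exponential with unit mean.

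\section{System Model}\label{SM}
We use the setting of \cite[Sec.~III]{Zhang}, namely one propagation path and unitary codebook matrices.

\subsection{Millimeter-Wave Channel}
The transmitter has $N_{\rm T}$ antennas and the receiver has $N_{\rm R}$. Each takes its beams from the columns of a unitary matrix, which gives $X=N_{\rm T}N_{\rm R}\ge 2$ beam pairs ${\cal B}_k=({\bf f}_k,{\bf w}_k)$, $k=1,\ldots,X$. The current AoD and AoA coincide with the directions of one pair ${\cal B}_S$, so the channel matrix is
\begin{equation}
{\bf H}=\sqrt{N_{\rm T}N_{\rm R}}\,\alpha\,{\bf w}_S{\bf f}_S^{\rm H},
\qquad \alpha\sim{\cal CN}(0,\sigma_\alpha^2).
\end{equation}
It is constant during one training period. Given the previous angles, the index $S$ equals $k$ with transition probability $\pi_k$. We allow $(\pi_1,\ldots,\pi_X)$ to be any probability vector.

\subsection{Beam Training Protocol}
A training period contains $M_{\rm B}\ge1$ pilots of power $P$, of which $\lambda_k\ge0$ are assigned to ${\cal B}_k$. By orthogonality, each use of ${\cal B}_k$ returns
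\[
\sqrt P\,{\bf w}_k^{\rm H}{\bf H}{\bf f}_k=\gamma\alpha{\bf 1}\{k=S\},
\qquad \gamma=\sqrt{PN_{\rm T}N_{\rm R}},
\]
plus an independent ${\cal CN}(0,\sigma_0^2)$ noise sample, where $\sigma_0>0$. The sum of these $\lambda_k$ symbols is therefore
\begin{equation}\label{model}
\xi_k=\gamma\alpha\lambda_k{\bf 1}\{k=S\}+\sigma_0\sqrt{\lambda_k}\,Z_k,
\end{equation}
where $Z_k\sim{\cal CN}(0,1)$ and $S,\alpha,Z_1,\ldots,Z_X$ are independent. The power-based estimator outputs the index that maximizes $|\xi_k|^2$.

\section{Optimal Allocation: Rayleigh Fading}\label{RF}

\subsection{Problem Formulation}
For an allocation $\bm\lambda=(\lambda_1,\ldots,\lambda_X)$, the success probability in direction $n$ and the one-step ASTP are
\begin{equation}\label{astp}
\Gamma_n(\bm\lambda)=\Pr\Big(|\xi_n|^2>\max_{k\ne n}|\xi_k|^2\ \Big|\ S=n\Big),
\qquad
\bar\Gamma(\bm\lambda)=\sum_{n=1}^X\pi_n\Gamma_n(\bm\lambda).
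\end{equation}
An unused pair has $\xi_k=0$, while a used pair has $\xi_k\ne0$ almost surely. Hence an unused pair has $\Gamma_k=0$ and does not affect the others, and \eqref{astp} agrees with \cite[(12)]{Zhang}, where only the used pairs are listed. The allocation problem of \cite{Zhang} is thus
\begin{equation}
\textbf{(P1)}\qquad \max_{\bm\lambda}\ \bar\Gamma(\bm\lambda)
\qquad {\rm s.t.}\quad \sum_{k=1}^X\lambda_k=M_{\rm B},\quad \lambda_k\in\{0,1,2,\ldots\}.
\end{equation}
Its feasible set is finite and nonempty, so an optimal allocation exists.

\subsection{Ordering of the Repetition Numbers}
The following is \cite[Theorem 1]{Zhang}, with the treatment of ties made explicit.

\begin{theorem}\label{main}
Let $s_1,\ldots,s_X$ be any ordering of the indices with $\pi_{s_1}\ge\cdots\ge\pi_{s_X}$. Every optimal solution of \textbf{(P1)} has $\lambda_n\ge\lambda_m$ whenever $\pi_n>\pi_m$. Permuting the repetition numbers among equally probable pairs does not change the ASTP, and up to such a permutation every optimal solution satisfies
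\begin{equation}\label{order}
\lambda_{s_1}\ge\lambda_{s_2}\ge\cdots\ge\lambda_{s_X}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{main-proof}.
\end{IEEEproof}

\textbf{Remark 1}: The proviso about ties is necessary. If $M_{\rm B}=1$ and the prior is uniform, then all $X$ allocations are optimal, but only one of them satisfies \eqref{order} for a given ordering.

\section{Extension to General Fading}\label{GF}
The Gaussian law of $\alpha$ makes the proof particularly short, but the conclusion does not depend on it. The next statement, which is not needed for \textbf{Theorem \ref{main}}, includes Rician fading and a fixed path gain.

\begin{proposition}\label{general}
Theorem \ref{main} remains true when $\alpha$ in \eqref{model} has an arbitrary distribution on $\mathbb C$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{general-proof}.
\end{IEEEproof}

\section{Conclusions}\label{CN}
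We have proved the ordering theorem of \cite{Zhang} without computing any success probability. If the path moves from a less repeated pair to a more repeated pair, the power of the correct pair is scaled up and the power of one competitor is scaled down. On a common probability space, every success therefore remains a success. The same comparison of two pairs also yields the theorem under arbitrary fading.

\appendices

\section{}\label{main-proof}
Put $g(t)=t+r_0t^2$, where $r_0=\gamma^2\sigma_\alpha^2/\sigma_0^2$. Condition on $S$, but not on $\alpha$. By \eqref{model}, the $\xi_k$ are then independent zero-mean complex Gaussian variables. Thus the powers $|\xi_k|^2/\sigma_0^2$ are distributed as independent ${\rm Exp}(1)$ variables multiplied by $g(\lambda_k)$ for $k=S$, and by $\lambda_k$ for $k\ne S$.

Suppose that $\lambda_n=a<b=\lambda_m$, where $a=0$ is allowed. Take independent ${\rm Exp}(1)$ variables $U$, $V$ and $E_k$, $k\ne n,m$, and let $W=\max_{k\ne n,m}\lambda_kE_k$, with $W=0$ if $X=2$. In both cases $S=n$ and $S=m$, use $U$ for the correct pair and $V$ for the other of the two. Then
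\begin{equation}\label{key}
\Gamma_n=\Pr\big(g(a)U>\max\{bV,W\}\big)
\;<\;\Pr\big(g(b)U>\max\{aV,W\}\big)=\Gamma_m.
\end{equation}
Indeed, the first event is contained in the second, since $g(a)<g(b)$ and $a<b$. The inequality is strict because only the second event occurs when $g(a)U<\max\{bV,W\}<g(b)U$, and for any $V>0$ and $W$ this describes a nonempty open interval of positive values of $U$.

Now let $\bm\lambda'$ be obtained from any allocation $\bm\lambda$ by exchanging two entries $\lambda_n$ and $\lambda_m$. This only relabels two pairs in \eqref{model}, so it exchanges $\Gamma_n$ and $\Gamma_m$ and preserves every other $\Gamma_k$. Hence
\begin{equation}\label{swap}
\bar\Gamma(\bm\lambda')-\bar\Gamma(\bm\lambda)
=(\pi_n-\pi_m)\big(\Gamma_m(\bm\lambda)-\Gamma_n(\bm\lambda)\big).
\end{equation}
If $\pi_n>\pi_m$ and $\lambda_n<\lambda_m$, this is positive by \eqref{key}, so $\bm\lambda$ is not optimal. If $\pi_n=\pi_m$, it is zero, so an optimal allocation stays optimal when it is sorted within each group of equally probable pairs. The sorted allocation satisfies \eqref{order}, and \textbf{Theorem \ref{main}} follows.

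\section{}\label{general-proof}
The exchange step \eqref{swap} does not involve the law of $\alpha$. It therefore suffices to prove again that $\lambda_n=a<b=\lambda_m$ implies $\Gamma_n<\Gamma_m$.

For $c,u\ge0$ and $Z\sim{\cal CN}(0,1)$, let $q(c,u)=\Pr(|c+Z|^2>u)$. Since $Z$ has a positive density, $q$ is positive and strictly decreasing in $u$. It is also nondecreasing in $c$. This is a special case of Anderson's inequality \cite{Anderson}, and can be checked directly as follows. Given ${\rm Im}\,Z$, the probability that $|c+Z|^2\le u$ equals $\int_{c-w}^{c+w}\phi(x)\,{\rm d}x$, where $\phi$ is the centered normal density of ${\rm Re}\,Z$ and $w=\sqrt{\max\{u-({\rm Im}\,Z)^2,0\}}$. Its derivative in $c$ is $\phi(c+w)-\phi(c-w)\le0$.

Let $\rho=\gamma|\alpha|/\sigma_0$. By \eqref{model} and circular symmetry, a correct pair with $t$ repetitions has normalized power distributed as $t|\rho\sqrt t+Z|^2$, with $Z$ independent of $\rho$. Take $V$ and $W$ as in Appendix \ref{main-proof}, independent of $\rho$. For $a\ge1$,
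\begin{equation}\label{key2}
\Gamma_n=\mathbb E\,q\left(\rho\sqrt a,\frac{\max\{bV,W\}}{a}\right)
<\mathbb E\,q\left(\rho\sqrt b,\frac{\max\{aV,W\}}{b}\right)=\Gamma_m,
\end{equation}
because from left to right the first argument does not decrease, while the second strictly decreases almost surely. For $a=0$, the last equality in \eqref{key2} still holds and gives $\Gamma_m>0=\Gamma_n$. This establishes \textbf{Proposition \ref{general}}.

\begin{thebibliography}{9}

\bibitem{Seo}
J.~Seo, Y.~Sung, G.~Lee, and D.~Kim, ``Training beam sequence design for millimeter-wave MIMO systems: A POMDP framework,'' \emph{IEEE Trans. Signal Process.}, vol.~64, no.~5, pp.~1228--1242, 2016.

\bibitem{Codebook}
D.~Zhang, A.~Li, M.~Shirvanimoghaddam, P.~Cheng, Y.~Li, and B.~Vucetic, ``Codebook-based training beam sequence design for millimeter-wave tracking systems,'' \emph{IEEE Trans. Wireless Commun.}, vol.~18, no.~11, pp.~5333--5349, 2019.

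\bibitem{Dynamic}
D.~Zhang, M.~Xiao, and M.~Skoglund, ``Beam tracking for dynamic mmWave channels: A new training beam sequence design approach,'' in \emph{Proc. WiOpt}, 2022, arXiv:2209.07886.

\bibitem{Zhang}
D.~Zhang, A.~Li, H.~Chen, N.~Wei, M.~Ding, Y.~Li, and B.~Vucetic, ``Beam allocation for millimeter-wave MIMO tracking systems,'' arXiv:1907.00538, 2019. Numbering refers to the arXiv version.

\bibitem{Park}
J.~Park, Y.~Oh, J.~Yun, S.~Kim, and Y.-S.~Jeon, ``Prior-aware robust beam alignment for low-SNR millimeter-wave communications,'' arXiv:2312.01100, 2023.

\bibitem{HLP}
G.~H.~Hardy, J.~E.~Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge Univ. Press, 1952.

\bibitem{Tse}
D.~Tse and P.~Viswanath, \emph{Fundamentals of Wireless Communication}. Cambridge Univ. Press, 2005.

\bibitem{Lindvall}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{Anderson}
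T.~W.~Anderson, ``The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities,'' \emph{Proc. Amer. Math. Soc.}, vol.~6, no.~2, pp.~170--176, 1955.

\end{thebibliography}

\end{document}
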